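# How Often Must a Black-box Teacher Be Consulted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box teacher reveals only the disagreement between its hidden hypothesis and a hypothesis submitted by the learner. Existing guarantees for this model count labels and treat the feedback as free. In this paper, we count the feedback and use no labels. The learner may submit only members of its own class $\mathcal H$, on a known pool of $n$ points. Call $\mathcal H$ *connected* if any two of its members are joined within $\mathcal H$ by changing one prediction at a time. We prove that: 1) for any loss, a connected class is taught with $(3\kappa+1)\ln|\mathcal H|$ one-bit queries, where $\kappa$ is a fractional cover number, and this product is optimal up to a constant; 2) if a connected binary class contains a hypothesis and its negation, then $3.11\log_2|\mathcal H|$ queries suffice; 3) a binary class that is connected on every pool needs $O(\log n)$ queries if its VC dimension and cover number are bounded, and $\Omega(n/\log n)$ otherwise. In particular, halfspaces in $\mathbb R^d$ are taught with $\Theta(d\log(n/d))$ one-bit queries on the worst pool.

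**Keywords:** Black-box Teaching, Disagreement Feedback, Hypothesis Pruning, Proper Queries, Generalized Binary Search.

## 1. Introduction

Hypothesis pruning removes candidates from a class until the survivors are accurate. Active learning drives the pruning with labels (Beygelzimer et al., 2009). Cao et al. (2022) add a black-box teacher, who holds a hypothesis $h^{\mathcal T}$ and reports its disagreement $\mathcal F^{\mathcal T}(h)$ with a hypothesis $h$ of the learner. They use this number to tighten the pruning slack, and bound the resulting generalization error and label complexity.

That analysis places no price on the feedback. Yet the feedback alone determines the teacher, because the learner could submit every hypothesis until the reply is zero. The natural question is therefore how many consultations are needed. A reply points to no instance, and the learner cannot isolate an instance of its choice when it must stay inside its class. For the class of singletons, exhaustive search is optimal.

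In this paper, we show that two conditions, which most standard classifiers satisfy, reduce the cost from $|\mathcal H|$ to $O(\log|\mathcal H|)$. Our contributions are as follows.

- We prove that in a connected class, every distribution without a dominant hypothesis is split by a disagreement ball centered in the class. If the class is binary and contains a hypothesis and its negation, the split is at worst $1/5$ to $4/5$.
- We derive feedback bounds for halfspaces, convex hulls, decision trees and neural networks on arbitrary pools.
- We prove matching lower bounds for the general theorem, and characterize the connected binary classes that can be taught with logarithmic feedback.

**Organization.** Section 2 summarizes the results, and Section 3 reviews related work. Section 4 gives the model and the algorithm. Sections 5 and 6 present the upper and lower bounds, and Section 7 concludes. Proofs are in Appendix A.

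**Notation.** The pool $\mathcal X$ has $n$ points with known weights $w_x>0$ summing to one. A loss $\ell$ induces the distance $\rho(z,z')=\max_y|\ell(z,y)-\ell(z',y)|$ on the prediction space $\mathcal Z$. We identify predictions at distance zero. The disagreement of two maps $g,h:\mathcal X\to\mathcal Z$ is
$$\mathcal L(g,h)=\sum_x w_x\,\rho(g(x),h(x)).$$
The class $\mathcal H\subseteq\mathcal Z^{\mathcal X}$ is finite. We write $Z_x=\{h(x):h\in\mathcal H\}$ and $B(q,u)=\{h\in\mathcal H:\mathcal L(q,h)\le u\}$.

A *binary* class has $\mathcal Z=\{\pm1\}$ and the 0-1 loss, and we identify its hypotheses with their sets of positive points. An *antipodal pair* is a pair $q,-q$.

## 2. Main Theoretical Results

**Main Progress.** We determine the worst-case feedback complexity of connected classes up to a constant factor. The upper bounds use only questions of the form "is $\mathcal F^{\mathcal T}(q)\le u$?" with $q\in\mathcal H$.

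**Main Assumption.** The class is connected. Its cover number $\kappa$ is the least number such that some random member of $\mathcal H$ makes each attainable prediction at each point with probability at least $1/\kappa$.

**Main Technique.** If no ball splits the candidates, every query has a predictable reply. By connectivity, these replies are the distances to one fixed labeling $c$, up to a common shift. The cover number limits the shift. It follows that the deviations of two random candidates from $c$ overlap substantially. But each individual deviation from $c$ is rare, which gives a contradiction.

**Main Theorem 0.1.** *For any loss and any weighted pool, the teacher in a connected class is identified with at most $(3\kappa+1)\ln|\mathcal H|$ one-bit queries. If the class is binary and contains an antipodal pair, $3.11\log_2|\mathcal H|$ queries suffice.*

No deterministic learner can use fewer than $\log_2|\mathcal H|$ bits. The second bound is thus within a factor $3.11$ of optimal for every such class and every pool.

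**Main Theorem 0.2.** *Consider a binary class that is connected on every finite pool. Its worst-case feedback complexity is $O(\log n)$ if its VC dimension is finite and its cover numbers are bounded. Otherwise it is $\Omega(n/\log n)$, even if the teacher reveals exact values.*

## 3. Related Work

### 3.1 Active Learning

**Enriched queries.** Learning a halfspace can require $\Omega(n)$ labels in the plane (Dasgupta, 2004), and $\Omega(n)$ labels and comparisons in $\mathbb R^3$ (Kane et al., 2017). Kontonis et al. (2024) learn any class of VC dimension $d$ with $O(d\log n)$ region queries, drawn from an auxiliary family constructed for that class.

With random counterexamples, $O(\log|\mathcal H|)$ proper equivalence queries suffice in expectation (Angluin and Dohrn, 2017). The optimal bound is of the order of the Littlestone dimension $\mathrm{Ldim}$; see Braverman et al. (2026). Suppose each hypothesis can be moved to its negation within the class by flipping every point once. Binary search along this path produces a random counterexample from $O(\log n)$ feedback values. This gives $O(\mathrm{Ldim}\cdot\log n)$ queries, or $O(d\log^2n)$ for halfspaces, which is the best bound we can derive directly from earlier work. Our bound is deterministic, needs no such path, and saves a factor $\log n$ for halfspaces.

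**Generalized binary search.** Greedy splitting is classical, and the haystack dimension of Amin et al. (2011) expresses query complexity through the best available split. Our task is to prove that a good split exists.

The idea of following a path of queries is due to Nowak (2011), and our cover number plays the role of his coherence parameter. He requires neighboring queries to differ on few *hypotheses*. Mussmann and Liang (2018) relax this by assuming that the hypotheses on which neighbors differ can themselves be split. Our neighbors differ at one *point*. Their replies may differ for every hypothesis, and we assume no splitting property.

### 3.2 Machine Teaching

**Black-box teaching.** Liu et al. (2018) and Dasgupta et al. (2019) study teachers who choose examples for an opaque learner. Our feedback function is that of Cao et al. (2022). Their generalization bound is $R(h^*)+\epsilon+\widetilde O(T^{-1/2})$ after $T$ rounds, where $R$ is the risk, $h^*$ its minimizer, and $\epsilon$ the teacher's bias. Their label bound is linear in $T$ whenever $R(h^*)+\epsilon>0$.

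**Distance feedback.** Ben-David et al. (1995) introduced learning from approximate distances and related it to finite covers of the class. With exact distances and the full cube as the class, the problem is coin weighing (Erdős and Rényi, 1963). Kim et al. (2015) study search by ball queries in the cube and in other graphs. Here both the teacher and the queries are confined to a subset of the cube.

## 4. Feedback-based Hypothesis Pruning

### 4.1 Teaching Model

**Teacher.** The teacher holds $h^{\mathcal T}\in\mathcal H$ and computes $\mathcal F^{\mathcal T}(q)=\mathcal L(q,h^{\mathcal T})$ on the pool.

**Learner.** The learner submits hypotheses $q\in\mathcal H$ and must output $h^{\mathcal T}$. A *value query* returns $\mathcal F^{\mathcal T}(q)$. A *one-bit query* returns whether $\mathcal F^{\mathcal T}(q)\le u$, for a radius $u$ chosen by the learner.

Our upper bounds are deterministic and use one-bit queries. Unless stated otherwise, our lower bounds allow value queries and randomized learners that succeed with probability $1/2$.

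### 4.2 Learning Algorithm

> **Algorithm 1.** Input: the class $\mathcal H$ and a candidate set $H_1\subseteq\mathcal H$ containing $h^{\mathcal T}$.
>
> For $t=1,2,\dots$, while $|H_t|>1$:
> 1. Choose $q\in\mathcal H$ and $u$ so that $|H_t\cap B(q,u)|$ is closest to $|H_t|/2$.
> 2. Ask whether $\mathcal F^{\mathcal T}(q)\le u$.
> 3. Let $H_{t+1}$ consist of the candidates consistent with the reply.
>
> Return the remaining candidate.

The running time is polynomial in $n$ and $|\mathcal H|$. Pruned hypotheses remain available as queries.

### 4.3 Obstacles to Pruning

Our lower bounds use two elementary facts.

**Lemma 1.** *Consider $M$ possible teachers and a learner that makes $T$ queries.*

1. *If each query has at most $a$ possible replies, then $a^T\ge M/2$.*
2. *If each query has a reply that is valid for all but at most $k$ teachers, then $T\ge(M/2-1)/k$.*

For example, take uniform weights and the class consisting of $\emptyset$ and the singletons. It needs $\Omega(n)$ queries, and adding $\mathcal X$ to the class does not help. The first class is connected but has a large cover number. The second has an antipodal pair but is not connected.

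## 5. Teaching a Connected Class

### 5.1 Teaching Assumption

**Definition 2 (Connected class).** Two hypotheses are *adjacent* if they differ at exactly one point. The class $\mathcal H$ is *connected* if this adjacency graph is connected.

**Definition 3 (Cover number).** The number $\kappa=\kappa(\mathcal H)$ is the least value for which some distribution $\lambda$ on $\mathcal H$ satisfies
$$\lambda\{q:q(x)=z\}\ge 1/\kappa\qquad\text{for all }x\in\mathcal X,\ z\in Z_x.$$

This is the fractional set cover number of the attainable pairs $(x,z)$. Clearly $|Z_x|\le\kappa$. An antipodal pair gives $\kappa\le2$. A $K$-class model containing the $K$ constant classifiers has $\kappa\le K$.

### 5.2 Feedback Always Prunes

Let $\mu$ be a distribution on $\mathcal H$. Call a ball *$\eta$-balanced* if its $\mu$-mass lies in $[\eta,1-\eta]$. Let $m(q)$ be the least $u$ with $\mu(B(q,u))\ge\eta$. If no ball is $\eta$-balanced, then every $q\in\mathcal H$ satisfies
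$$\mu\{h:\mathcal L(q,h)<m(q)\}<\eta,\qquad \mu\{h:\mathcal L(q,h)>m(q)\}<\eta. \tag{1}$$

**Lemma 4.** *Let $\mathcal H$ be connected and $0<\eta\le1/(2\kappa)$. Suppose no ball is $\eta$-balanced. Then there are $c\in\prod_xZ_x$ and $\sigma\in\mathbb R$ such that:*

1. *$m(q)=\mathcal L(q,c)+\sigma$ for all $q\in\mathcal H$;*
2. *$\mu\{h:h(x)=z\}<2\eta$ for all $x$ and all $z\ne c(x)$.*

The labeling $c$ is the plurality vote. It need not belong to $\mathcal H$, and it is never submitted.

**Theorem 5 (Balanced ball).** *Let $\mathcal H$ be connected and $\eta=1/(3\kappa+1)$. For every distribution $\mu$ on $\mathcal H$, either some hypothesis has mass greater than $1-\eta$, or some ball centered in $\mathcal H$ is $\eta$-balanced. If $\mathcal H$ is binary and contains an antipodal pair, the same holds with $\eta=1/5$.*

**Theorem 6.** *On a connected class, Algorithm 1 returns $h^{\mathcal T}$ after at most $(3\kappa+1)\ln|H_1|$ queries. If the class is binary and contains an antipodal pair, it uses at most $3.11\log_2|H_1|$ queries.*

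### 5.3 Learning Guarantees

Suppose two points have equal labels under all hypotheses, or opposite labels under all hypotheses. We may then *merge* them by deleting one and adding its weight to the other. This changes no disagreement.

For $\mathcal G\subseteq\mathbb R^{\mathcal X}$, let $\operatorname{sign}\mathcal G$ be the set of sign patterns of its nowhere-zero members.

**Proposition 7.**

1. *If $\mathcal G$ is convex, then $\operatorname{sign}\mathcal G$ is connected after merging.*
2. *If $\mathcal G$ is closed under adding constants and its injective members are dense in it, then $\operatorname{sign}\mathcal G$ is connected and contains both constants.*
3. *Let $\mathcal B$ be a connected binary class containing both constants. Let $\Gamma$ be any family of $k$-ary Boolean functions containing a coordinate projection. Then $\{g(h_1,\dots,h_k):g\in\Gamma,\ h_i\in\mathcal B\}$ is connected and contains both constants.*

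Part 1 covers kernel classifiers and the convex combinations that Cao et al. (2022) submit during self-improvement. Thus, let $V$ be *any* finite set of nowhere-zero score functions, two of which have opposite sign patterns. Under the 0-1 loss, $V$ is taught with $3.11\log_2|V|$ queries from its convex hull.

Part 2 covers halfspaces, and neural networks with an output bias and a linear skip connection from the input. Part 3 covers intersections of halfspaces, oblique decision trees and layered threshold networks.

**Corollary 8.** *Let $d\ge2$ and $n\ge2d$. On any weighted pool in $\mathbb R^d$, halfspaces are taught with $3.11(d+1)\log_2\frac{en}{d+1}$ one-bit queries. Some pools require $\Omega(d\log(n/d))$ one-bit queries, and $\Omega(d\log(n/d)/\log d)$ value queries.*

**Corollary 9.** *Let $\mathcal C$ be a binary class of VC dimension $d\ge1$ that, on every finite pool, is connected and contains an antipodal pair. Suppose $h^{\mathcal T}\in\mathcal C$ disagrees with $h^*$ with probability less than $\epsilon$. Let $\xi,\delta\in(0,1/2)$, and compute the feedback on a shared i.i.d. sample of a suitable size*
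$$n=O\big((d\log(1/\xi)+\log(1/\delta))/\xi\big).$$
*With probability $1-\delta$, the learner finds $\widehat h\in\mathcal C$ with*
$$R(\widehat h)\le R(h^*)+\epsilon+\xi,$$
*using no labels and at most $3.11\,d\log_2(en/d)$ one-bit queries.*

For fixed $\delta$, this is $O(d\log(1/\xi))$ bits under every distribution, with no disagreement coefficient.

## 6. Limits of Teaching

### 6.1 Tightness

A value query can have many possible replies, so it might be worth much more than one bit. In general it is not.

**Theorem 10.**

1. *For $d\ge4$ and $m\ge2$, there is a connected binary class of VC dimension $d$ on $n=dm$ points that contains both constants and requires at least*
$$d\log_2\frac{m}{1+d\log_2m}-1$$
*value queries. This is $(1-o(1))\log_2|\mathcal H|$ when $\log d=o(\log m)$.*
2. *For all large $n$ and all integers $2\le k\le n^{1/3}$, there is a connected binary class on $n$ points with $\kappa\le2k+1$ for which every deterministic learner needs more than $(k/8)\ln|\mathcal H|$ value queries.*

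### 6.2 Characterization

The cover number is an obstacle in every class, because a large cover number forces a copy of the singleton example.

**Lemma 11.** *Let $\mathcal H$ be a binary class of VC dimension at most $d$ on a finite pool. Let $n\ge3$ and $L,k\ge1$ be integers with*
$$\kappa(\mathcal H)\ge16Ln,\qquad (L+1)^{k+1}\ge4\big(2n(L+1)+1\big)^d.$$
*Then there are a set $I$ of $n$ points and a labeling $b$ of $I$ such that:*

1. *for each $x\in I$, some hypothesis agrees with $b$ at $x$ and nowhere else in $I$;*
2. *no hypothesis agrees with $b$ at more than $k$ points of $I$.*

Now let $\mathcal C$ be a binary class on an arbitrary domain, with VC dimension $d\ge1$. Let $\kappa^*$ be the supremum of its cover numbers on finite pools. Let $Q(n)$ be its optimal number of queries, in the worst case over weighted pools of at most $n$ points.

**Theorem 12.** *Suppose $\mathcal C$ is connected on every finite pool. For either type of query and all $n\ge3$:*

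1. *if $d<\infty$ and $\kappa^*<\infty$, then $Q(n)\le(3\kappa^*+1)\,d\ln(n+1)$;*
2. *if $d=\infty$, then $Q(n)\ge(n-1)/\log_2(n+1)$;*
3. *if $d<\infty$ and $\kappa^*=\infty$, then $Q(n)\ge(n-2)/(4d)$.*

*Moreover, if $d<\infty$ and $\kappa^*>16n$, then $Q(n)\ge(n-2)/(2d\log_2(4n+1)+4)$.*

For example, intervals on the line need $O(\log n)$ queries, whereas the subclass of intervals of length at most one needs $\Omega(n)$. The last bound of the theorem shows that every class with finite $d$ and large finite $\kappa^*$ needs $\Omega(\kappa^*/(d\log\kappa^*))$ queries on some pool.

### 6.3 Necessity of the Assumptions

Theorem 6 relies on exact replies and on single-point steps. Relaxing either by one point makes the cost polynomial in $|\mathcal H|$.

**Theorem 13.** *For infinitely many $n$, there are binary classes on $n$ equally weighted points, each containing an antipodal pair, with the following properties.*

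1. *The first is connected and has at most $2n+1$ members. If replies may be wrong by $1/n$, then $\sqrt n/2-1$ value queries are needed, even to get within distance less than $1/\sqrt n$ of the teacher.*
2. *The second is connected by steps that change at most two points. It requires $\Omega(|\mathcal H|^{1/5})$ exact value queries.*

## 7. Conclusion

On a shared pool, disagreement feedback can replace labels entirely. For connected classes with bounded cover number, one reply is always worth a constant fraction of a bit, even though the learner never leaves its class.

Two questions about halfspaces remain open. For value queries, Corollary 8 leaves a gap of $\log d$. Also, Algorithm 1 runs in polynomial time only in fixed dimension.

## Appendix A. Proof

### Proof of Lemma 1

Draw the teacher uniformly, and fix the learner's random bits so that it succeeds on at least $M/2$ teachers. In part 1, there are at most $a^T$ transcripts.

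In part 2, let the teacher give the common reply whenever it is valid. The run consisting only of common replies excludes at most $kT$ teachers. All other teachers produce this run, and its output is correct for at most one of them. Hence $kT+1\ge M/2$. ∎

### Proof of Lemma 4

Let $q,q'\in\mathcal H$ differ only at $x$, with $q(x)=a$ and $q'(x)=a'$. Put
$$D(z)=w_x\big(\rho(a',z)-\rho(a,z)\big).$$
Then $\mathcal L(q',h)-\mathcal L(q,h)=D(h(x))$ for every map $h$.

Suppose $D(z)>m(q')-m(q)$. Every $h$ with $h(x)=z$ then has $\mathcal L(q',h)>m(q')$ or $\mathcal L(q,h)<m(q)$. By (1), these hypotheses have total mass less than $2\eta$. The case $D(z)<m(q')-m(q)$ is symmetric. Therefore
$$\mu\{h:h(x)=z\}\ge2\eta\quad\Longrightarrow\quad D(z)=m(q')-m(q). \tag{2}$$

Let $c(x)$ be a most likely value of $h(x)$ under $\mu$. Its mass is at least $1/|Z_x|\ge1/\kappa\ge2\eta$. By (2),
$$m(q')-m(q)=\mathcal L(q',c)-\mathcal L(q,c)$$
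for all adjacent $q,q'$. Connectivity gives part 1.

For part 2, fix $z\in Z_x\setminus\{c(x)\}$. The function $\phi(a)=\rho(a,z)-\rho(a,c(x))$ is negative at $z$ and positive at $c(x)$. Take a path in $\mathcal H$ from a hypothesis with value $z$ at $x$ to one with value $c(x)$ at $x$. Some step changes $\phi(q(x))$, and this step takes place at $x$. For this step,
$$D(z)-D(c(x))=w_x\big(\phi(a')-\phi(a)\big)\ne0.$$
Since $c(x)$ satisfies the conclusion of (2), $z$ does not. So $z$ has mass less than $2\eta$. ∎

### Proof of Theorem 5

Assume that no ball is $\eta$-balanced. In both cases $2\eta\kappa\le1$, so Lemma 4 supplies $c$ and $\sigma$. It suffices to show that $c\in\mathcal H$ and $\sigma=0$. Indeed, then $m(c)=0$, and (1) gives $\mu(\{c\})>1-\eta$.

Fix $h\in\mathcal H$, to be chosen below, and put $r=\mathcal L(h,c)$ and $s=r-\sigma$. Define
$$g_x(z)=\rho(h(x),c(x))+\rho(z,c(x))-\rho(z,h(x)),$$
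$$\Delta(q)=\sum_xw_x\,g_x(q(x)),\qquad S=\sum_xw_x\sum_{z\in Z_x\setminus\{c(x)\}}g_x(z).$$
The triangle inequality gives $0\le g_x(z)\le2\rho(h(x),c(x))$. The lower bound is attained at $z=c(x)$, and the upper bound at $z=h(x)$. Hence
$$0\le\Delta(q)\le2r\le S. \tag{3}$$
Part 1 of Lemma 4 gives
$$\Delta(q)=s+m(q)-\mathcal L(q,h). \tag{4}$$

Let $\lambda$ be as in Definition 3. That definition and part 2 of Lemma 4 give
$$\mathbb E_{q\sim\lambda}\Delta(q)\ge S/\kappa,\qquad \mathbb E_{q\sim\mu}\Delta(q)\le2\eta S. \tag{5}$$
Finally, let
$$\alpha=\lambda\{q:\mathcal L(q,h)<m(q)\},\qquad \beta=\mu\{q:\mathcal L(q,h)>m(q)\}.$$
By (1), both have expectation less than $\eta$ when $h\sim\mu$. By (4), $\Delta(q)\ge s$ with $\mu$-probability $1-\beta$. Together with (3) and (5), this gives
$$(1-\beta)s\le2\eta S. \tag{6}$$

*General case.* Choose $h$ with $\kappa\alpha+\beta<(\kappa+1)\eta<1$. By (4), $\Delta(q)\le s$ with $\lambda$-probability $1-\alpha>0$. In particular $s\ge0$. Equations (3) and (5) now give $S/\kappa\le s+\alpha S$. Combining this with (6),
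$$(1-\beta)(1-\kappa\alpha)\,S\le2\kappa\eta\,S.$$
On the other hand,
$$(1-\beta)(1-\kappa\alpha)\ge1-\kappa\alpha-\beta>1-(\kappa+1)\eta=2\kappa\eta.$$
Thus $S=0$. By (3), $r=0$, so $c=h\in\mathcal H$. By (6), $s=0$, so $\sigma=0$.

*Antipodal case.* Let $\pm q_0\in\mathcal H$. Every binary labeling $g$ satisfies $\mathcal L(q_0,g)+\mathcal L(-q_0,g)=1$. Since $4\eta<1$, equation (1) provides a hypothesis at distance exactly $m(q_0)$ from $q_0$ and exactly $m(-q_0)$ from $-q_0$. Hence $m(q_0)+m(-q_0)=1$. Lemma 4 says that this sum is $1+2\sigma$, so $\sigma=0$.

Now $s=r$, and $S=2r$ because the class is binary. Choose $h$ with $\beta<1/5$. Then (6) reads $(1-\beta)r\le\frac45r$, which forces $r=0$. So $c=h\in\mathcal H$. ∎

### Proof of Theorem 6

While $|H_t|\ge2$, the uniform distribution on $H_t$ has no atom larger than $1/2$. By Theorem 5, the ball chosen by the algorithm is $\eta$-balanced, so $|H_{t+1}|\le(1-\eta)|H_t|$.

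The teacher is never removed. After $T$ queries we therefore have $1\le(1-\eta)^T|H_1|$. The bounds follow from $-\ln(1-\eta)\ge\eta$ and $1/\log_2(5/4)<3.11$. ∎

### Proof of Proposition 7

*Part 1.* Assume the class is nonempty. Merge $x$ and $x'$ whenever $f\mapsto f(x)$ and $f\mapsto f(x')$ are proportional on $\mathcal G$. In the affine hull of $\mathcal G$, the nonempty sets $\{f:f(x)=0\}$ are now distinct hyperplanes.

Each sign pattern is attained on a nonempty open subset of the relative interior of $\mathcal G$. A segment between generic points of two such subsets stays in $\mathcal G$ and misses all pairwise intersections of the hyperplanes. It therefore changes one sign at a time.

*Part 2.* By density, each pattern is attained by an injective nowhere-zero function. Adding a constant of increasing magnitude changes one sign at a time and leads to either constant classifier.

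*Part 3.* Move each $h_i$ in turn to a constant along a path in $\mathcal B$. Each step changes $g(h_1,\dots,h_k)$ in at most one point, and the final hypothesis is constant. The class contains $\mathcal B$, which joins the two constants. ∎

### Proof of Corollaries 8 and 9

Sauer's lemma (Sauer, 1972) bounds the number of restrictions of a class of VC dimension $D$ to $n$ points by $(n+1)^D$, and by $(en/D)^D$ when $n\ge D$. Halfspaces have $D=d+1$ and satisfy Proposition 7(2). Theorem 6 now gives both query bounds.

For the lower bounds, take the points $(t,t^2,\dots,t^d)$ for $t\in[n]$, with uniform weights, and let $k=\lfloor d/2\rfloor$. Every $k$-subset $\{t_1,\dots,t_k\}$ is the halfspace $\operatorname{sign}\big(\frac12-\prod_i(t-t_i)^2\big)$. For these $\binom nk\ge(n/k)^k$ teachers, a value query has at most $k+1$ replies and a one-bit query has two. Apply Lemma 1(1).

In Corollary 9, the output agrees with $h^{\mathcal T}$ on the sample. At the stated sample size, with probability $1-\delta$, every such member of $\mathcal C$ disagrees with $h^{\mathcal T}$ with probability at most $\xi$ (Blumer et al., 1989). The risks of two classifiers differ by at most their disagreement probability, so the risk bound follows. ∎

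### Proof of Theorem 10

Both constructions use uniform weights, so that
$$\mathcal L(q,h)=\big(|q|+|h|-2|q\cap h|\big)/n.$$

*Part 1.* Let $\mathcal X=[d]\times[m]$. Let $\mathcal H$ consist of the *sparse* sets, which have at most one point in each row, and the prefixes of the row-major order. This class is connected, contains both constants, and has at most $(m+1)^d+n$ members.

A set with one point in each row is shattered. Suppose a shattered set has $s$ points, $s_i$ of them in row $i$, and some $s_i\ge2$. Then
$$2^s\le\prod_i(s_i+1)+s+1\le\tfrac34\,2^s+s+1,$$
so $s\le4$. Hence the VC dimension is $d$.

Consider the $m^d$ teachers $\{(i,a_i):i\in[d]\}$ and a deterministic learner making $T$ queries. For these teachers, a prefix query has at most two replies. Record which one occurred, using at most $T$ bits in total. For each row $i$, also record the first round in which a sparse query contained $(i,a_i)$, or that there was no such round.

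This record determines the transcript, by induction on the round. Indeed, consider a sparse query. A row whose recorded round has been reached has a known value of $a_i$, and every other row contributes nothing to the intersection.

There are therefore at most $2^T(T+1)^d$ transcripts. After fixing the random bits of a randomized learner, success on half of the teachers requires $2^T(T+1)^d\ge m^d/2$. Either $T\ge d\log_2m$, or $T+1\le1+d\log_2m$. In both cases the stated bound follows.

*Part 2.* We use the standard random set system that separates fractional from integral covers. Put
$$M=\lceil8k\ln(4n)\rceil,\qquad T=\lfloor(k/4)\ln n\rfloor.$$
Form sets $S_1,\dots,S_M\subseteq[n]$ by including each point in each set independently with probability $1/k$. We use the binomial bound $\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$ twice.

First, with probability at least $3/4$, every point lies in at least $M/(2k)$ of the sets. Second, any fixed $T$ sets miss a given point with probability $(1-1/k)^T\ge e^{-2T/k}\ge n^{-1/2}$. So, except with probability $M^Te^{-\sqrt n/8}=o(1)$, every choice of $T$ sets misses at least $\sqrt n/2$ points. Fix sets with both properties.

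Let $\mathcal H$ consist of $\emptyset$, the singletons, and all initial segments of the sets $S_j$. It is connected, and $|\mathcal H|\le n^2$ for large $n$. Put mass $1/(2k+1)$ on $\emptyset$ and spread the rest equally over the $S_j$. This shows that $\kappa\le2k+1$.

Answer each query as if the teacher were a singleton outside the submitted set. After $T$ queries, at least $\sqrt n/2-T\ge2$ singletons remain consistent. The learner thus needs more than $(k/4)\ln n\ge(k/8)\ln|\mathcal H|$ queries. ∎

### Proof of Lemma 11

Say that $q$ *covers* the pair $(x,z)$ if $q(x)=z$. By the minimax theorem, there is a distribution $\nu$ on attainable pairs such that each hypothesis covers mass at most $1/\kappa$. For each attainable pair, fix a hypothesis that covers it. Draw $s=2n$ pairs independently from $\nu$.

Call a draw *isolated* if its fixed hypothesis covers no other draw. A draw fails to be isolated with probability at most $s/\kappa\le1/8$. By Markov's inequality, at least $n$ draws are isolated with probability at least $3/4$.

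Let $p$ be the probability that some hypothesis covers more than $k$ draws. We bound $p$ by the usual ghost-sample argument. Draw $Ls$ further pairs. A witnessing hypothesis, chosen from the first sample, covers none of them with probability at least $1-Ls/\kappa\ge7/8$.

Now condition on all $(L+1)s$ draws up to a uniformly random ordering. By Sauer's lemma, hypotheses cover at most $((L+1)s+1)^d$ different subsets of the draws. A subset of size greater than $k$ falls entirely within the first $s$ positions with probability at most $(L+1)^{-(k+1)}$. Thus $\frac78p\le\frac14$, and $p\le2/7$.

Since $1/4+2/7<1$, some sample has $n$ isolated draws while no hypothesis covers more than $k$ draws. The isolated draws involve distinct points. Indeed, two equal pairs are not isolated. If two pairs had the same point and opposite labels, the hypothesis of a third isolated draw would cover one of them. These $n$ pairs define $I$ and $b$. ∎

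### Proof of Theorem 12

Part 1 follows from Theorem 6 and Sauer's lemma. For part 2, take a shattered pool of $n$ points with uniform weights. There are $2^n$ teachers and at most $n+1$ replies per query, so Lemma 1(1) applies.

For the remaining claims, put uniform weights on the set $I$ of Lemma 11, and consider the $n$ teachers in part 1 of that lemma. Suppose a query agrees with $b$ exactly on $J\subseteq I$. It is then at distance $(|J|+1)/n$ from every teacher indexed by a point outside $J$. Since $|J|\le k$, Lemma 1(2) gives
$$Q(n)\ge\frac{n-2}{2k}.$$
If $\kappa^*=\infty$, take $L=2n$ and $k=2d$. If $\kappa^*>16n$, take $L=1$ and $k=\lceil d\log_2(4n+1)\rceil+1$. Both choices satisfy the conditions of Lemma 11 on a suitable finite pool. ∎

### Proof of Theorem 13

*Part 1.* Let $\mathcal X=[m]\times[m]$, so that $n=m^2$. Let $\mathcal H$ consist of the row-major prefixes and the initial segments of the columns. It is connected, contains both constants, and has at most $2n+1$ members. The teachers are the $m$ columns, which are at mutual distance $2/m$.

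The distances from a prefix to the columns lie in an interval of length $2/n$. The midpoint of this interval is a valid reply for all teachers. A segment of one column is equally far from all the other columns. Lemma 1(2) therefore applies with $k=1$. Its proof also covers approximate identification, since an output is within distance less than $1/m$ of at most one column.

*Part 2.* Let $p$ be an odd prime and $N=p^2(p-1)$. Each point of the pool has a *type*, which is a subset of $\mathbb F_p$. There are two kinds of points.

- There are $N$ *long* points $(a,b,j)$, where $a\in\mathbb F_p$, $b\in\mathbb F_p\setminus\{0\}$ and $j\in[p]$. The type of $(a,b,j)$ is $\{a,a+b,\dots,a+(j-1)b\}$.
- For each $u\in\mathbb F_p$, there are $N$ *spare* points of type $\{u\}$.

Let the teacher $h_u$ consist of the points whose type contains $u$. The *load* of a set $q$ is the function $u\mapsto|q\cap h_u|$. Call $q$ *flat* if its load is constant outside at most two elements of $\mathbb F_p$.

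The affine group of $\mathbb F_p$ preserves the multiset of types and is 2-transitive. Hence all teachers have the same size, and the load of $h_v$ is constant outside $v$. A flat query thus has the same reply for all but two teachers.

The set $A$ of long points and the set $B$ of spare points form an antipodal pair, and both have constant load. We join each of $A$, $B$ and $h_v$ to $\emptyset$ through flat sets, changing at most two points per step. The set $h_v$ starts at stage (a), the set $A$ at stage (b), and the set $B$ at stage (d).

(a) Delete the spare points of $h_v$ one at a time. Only the load at $v$ changes.

(b) Take a long point $(a,b,j)$ in the current set with least $j$. Replace it by $(a,b,j-1)$, which is absent by minimality, or delete it if $j=1$. This lowers the load at $u=a+(j-1)b$ by one. Restore the load by adding a spare point of type $\{u\}$. One is available because all loads are at most $N$. Repeat until no long point remains.

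(c) If the path began at $h_v$, add or delete spare points of type $\{v\}$ one at a time until the load is constant.

(d) The set now consists of spare points and has constant load. If that load is positive, do the following for $j=1,\dots,p$. Replace $(0,1,j-1)$ by $(0,1,j)$, or insert $(0,1,1)$ when $j=1$, and then delete a spare point of type $\{j-1\}$. Finally delete $(0,1,p)$, which lowers every load by one. Repeat until the set is empty.

Every set on these paths is flat, and each path has length $O(pN)$. Let $\mathcal H$ be the union of the $p+2$ paths. Then $|\mathcal H|=O(p^5)$, while Lemma 1(2) requires at least $(p-2)/4$ queries. ∎
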